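# Lower Bounds on the Cost per Fact of Monotone Provenance and Exact Probabilities on Treelike Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed query and a fixed treewidth, provenance circuits have linear size, and query probabilities take linearly many arithmetic operations [2]. For plain query evaluation, the dependence on the query and the treewidth can even be moved from the constant factor to an additive term [14]. This article shows, without complexity assumptions, that this is impossible for monotone provenance circuits, and for exact probability evaluation with unit-cost $+,-,\times,\div$ and comparisons. We prove that the size $O(|A|\cdot|T|)$ of monotone provenance circuits for an automaton $A$ on a tree $T$ is optimal up to a factor $|A|^\varepsilon$, however large $T$ is compared to $A$. We then show that the probability of a fixed conjunctive query needs $\Omega(k)$ operations per fact on arbitrarily large planar instances of treewidth $k$. We deduce that, for both tasks, the cost per fact is non-elementary in the query, already on trees. We give applications to slowly growing treewidth, self-join-free queries, and probabilistic XML.

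## 1 Introduction

By Courcelle's theorem [10], a fixed query in monadic second-order logic (MSO) can be evaluated in linear time on instances of bounded treewidth. Amarilli, Bourhis, and Senellart [2] extended this to provenance. They build circuits of size $O(|A|\cdot|T|)$ for an automaton $A$ on a tree $T$, and hence linear-size circuits on treelike instances, which are monotone when the query is. They deduce that query probabilities can be computed in *ra-linear* time, that is, in linear time if rational arithmetic has unit cost.

However, these bounds have the form $g(q,k)\cdot|I|$, for a query $q$ and an instance $I$ of treewidth $k$, with $g$ non-elementary. Under standard assumptions, some non-elementary cost is unavoidable even for query evaluation [12], but it need not be paid *for each fact*. Indeed, Korhonen, Lokshtanov, and Saurabh [14] recently proved Courcelle's theorem on graphs in *truly linear* time $O(|I|)+f(q,k)$, with an absolute constant in the first term. It is natural to ask for the same improvement of [2].

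To our knowledge, existing lower bounds do not address this question. Showing that some instance costs far more than its size does not suffice, because $f$ absorbs any single instance. Nor can we simply repeat a hard instance, because circuits can share work between independent inputs [23]. We need bounds that persist when the instance grows while $q$ and $k$ stay fixed.

Our first contribution (Section 3) is such a bound for monotone circuits. We prove a direct-sum theorem for the conjunction of any number of copies of an explicit function. It implies that monotone provenance circuits for automata may need $|A|^{1-\varepsilon}\cdot|T|$ gates.

We then turn in Section 4 to exact probability evaluation, by algorithms that access probabilities through arithmetic operations and comparisons. Subtraction and division are allowed, and all computation on the query and the instance is free. We show that a three-atom conjunctive query still needs $\Omega(k)$ operations per fact on arbitrarily long grids of width $k$.

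Section 5 amplifies both bounds. For probabilities, a first-order query of size $O(h)$ requires, per fact, a number of operations that is a tower of $h$ exponentials in $k$. The automaton method is within one more exponential of this. For monotone circuits, we obtain a tower of height $h$ already on paths. Thus neither task admits a bound $g(|q|)\cdot|I|+f(q)$ on trees with $g$ elementary, whatever $f$ is. Last, Section 6 draws consequences for probabilistic data. Complete proofs are in the appendix.

## 2 Preliminaries

We follow the terminology of [2]. An *instance* $I$ is a finite set of facts, and $|I|$ is their number. Its *treewidth* is that of the graph joining elements that share a fact. Queries are Boolean and constant-free. They are written in first-order logic (FO), MSO, or guarded second-order logic (GSO), which can also quantify over sets of facts. A query is *monotone* if adding facts preserves it.

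The *provenance* of $q$ on $I$ is the Boolean function, with one variable per fact, that indicates which subinstances satisfy $q$. Likewise, let $A$ be a bottom-up nondeterministic tree automaton (bNTA) that reads one bit at each node of a full binary tree $T$. Its provenance on $T$ indicates which choices of bits are accepted. We call $A$ *monotone* if every transition available on bit 0 is available on bit 1, and we write $|A|$ for its number of states and transitions.

A *monotone circuit* has AND- and OR-gates of fan-in two, and its *size* is their number. With unbounded fan-in, our bounds apply to wires. For monotone $q$, we write $\mathrm{mon}(q,I)$ for the least size of a monotone circuit for the provenance of $q$ on $I$.

**Definition 2.1.** For a cost measure $\mu$, the *rate* $\mathrm{rate}_\mu(q,k)$ is the limit superior of $\mu(q,I)/|I|$ as $|I|\to\infty$, over instances of treewidth at most $k$.

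Any bound $\mu(q,I)\le g(q,k)\cdot|I|+f(q,k)$ forces $g(q,k)\ge\mathrm{rate}_\mu(q,k)$.

Logarithms are in base 2. We put $\mathrm{tow}_0(x)=x$ and $\mathrm{tow}_{h+1}(x)=2^{\mathrm{tow}_h(x)}$.

## 3 Monotone Circuits for Tree Automata

We start with the construction on which [2] rests: a monotone bNTA has monotone provenance circuits of size $O(|A|\cdot|T|)$. We show that this product is essentially necessary.

**Theorem 3.1.** *For every $\varepsilon>0$, there are arbitrarily large monotone bNTAs $A$, and for each of them arbitrarily large trees $T$, such that every monotone provenance circuit of $A$ on $T$ has size at least $|A|^{1-\varepsilon}\cdot|T|$.*

The automaton checks many copies of a function of Andreev [5].

**Definition 3.1.** Let $\ell\ge2$, let $p\ge\ell$ be prime, and let $X=\mathbb F_p\times\mathbb F_p$. Let $\mathcal M$ consist of the graphs of the $p^\ell$ polynomials over $\mathbb F_p$ of degree less than $\ell$. For $x\subseteq X$, put $\mathrm{Poly}(x)=1$ iff $x$ contains a member of $\mathcal M$. On $r$ disjoint *blocks* of variables, put
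$$\mathrm{Poly}^r(x^1,\dots,x^r)=\mathrm{Poly}(x^1)\wedge\dots\wedge\mathrm{Poly}(x^r).$$

An automaton of size $O(p^{\ell+2})$ can read the blocks in turn and guess a polynomial for each. The theorem therefore follows from the next result, in which the threshold on $p$ does not depend on $r$.

**Proposition 3.1.** *For every $\ell\ge2$, every prime $p$ that is large enough in terms of $\ell$, and every $r\ge1$, monotone circuits for $\mathrm{Poly}^r$ have size at least $r\,p^{\ell-1}$.*

The proof runs Razborov's approximation method [20] on all blocks at once, along one random positive input. If a gate constrains many blocks, they are unlikely to satisfy it together. If it constrains few, its approximation is unlikely to fail on any of them. When one of these unlikely events occurs, we give up the blocks involved. In a small circuit, most blocks survive, and one survivor gives an impossibly good approximation of $\mathrm{Poly}$.

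## 4 Probability Evaluation on Grids

We now move to *tuple-independent* instances, where each fact $F$ is kept independently with probability $\pi_F$. The probability that $q$ holds is the polynomial
$$P_{q,I}(\pi)=\sum_{J\subseteq I,\ J\models q}\ \prod_{F\in J}\pi_F\prod_{F\in I\setminus J}(1-\pi_F).$$

**Definition 4.1.** An *algebraic computation tree* is a finite tree in which each internal node either applies one of $+,-,\times,\div$ to inputs, earlier results, or rational constants, or branches on the sign of such a value. The *arithmetic cost* $\mathrm{ar}(q,I)$ is the least depth of a tree that, given any rational $\pi\in[0,1]^I$ and $\theta\in[0,1]$, decides whether $P_{q,I}(\pi)\ge\theta$, without dividing by zero.

Consider an algorithm that computes the probability and accesses rationals only through these operations. Once $q$ and $I$ are fixed, it unfolds into such a tree, with one final comparison. This is how we read the ra-linear model of [2]. Rounding and access to digits are not allowed, and we make no claim about approximation.

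Let $H_0$ be the query $\exists xy\ R(x)\wedge S(x,y)\wedge U(y)$. The $k\times m$ grid is bipartite. Let $I_{k,m}$ have a fact $R(u)$ for each vertex on one side, $U(v)$ for each vertex on the other, and $S(u,v)$ for each edge. This instance is planar, has treewidth at most $k$, and has between $km$ and $3km$ facts.

**Theorem 4.1.** *There are constants $c>0$ and $k_0$ such that, for all $k_0\le k\le m$ and $n=|I_{k,m}|$,*
$$\mathrm{ar}(H_0,I_{k,m})\ \ge\ c\,n\min(k,\log n).$$
*In particular, $\mathrm{rate}_{\mathrm{ar}}(H_0,k)\ge ck$ for $k\ge k_0$.*

The hardness comes from the elementary symmetric polynomial $e_d(x_1,\dots,x_t)$, the sum of all products of $d$ distinct variables. We say that a polynomial *specializes* to $e_d$ if we can turn it into $\alpha+\beta e_d$, with $\beta\ne0$, by replacing each variable with a complex constant or a complex affine function of one $x_i$. The substituted values need not be probabilities. We use the following form of a bound of Baur and Strassen [7].

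**Lemma 4.1.** *If $P_{q,I}$ specializes to $e_d(x_1,\dots,x_t)$ with $3\le d\le t/2$, then $\mathrm{ar}(q,I)\ge\frac t6\log(d-1)-|I|$.*

To prove the theorem, we choose the constants so that the grid simulates a Boolean circuit testing whether exactly $d$ of its $t$ inputs are true. A grid of width $k$ can carry a counter of $\Omega(k)$ bits, so $d$ can be exponential in $k$. The delicate point is that $t$ must remain a constant fraction of $n$, independently of $k$. The whole circuit must therefore fit in constant area per input.

## 5 Expressive Queries

We next lift both bounds to richer queries. These can recognize exponentially long names, and thereby find a wide grid inside an instance of small treewidth.

**Theorem 5.1.** *Over a fixed signature of arity two, there is for every $h\ge1$ an FO query $q_h$ of size $O(h)$, with $h+1$ quantifier blocks in prenex form, such that $\mathrm{rate}_{\mathrm{ar}}(q_h,k)\ge\mathrm{tow}_h(k)$ for all $k\ge1$.*

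The proof names the rows of a grid of width $B$ with nested labels, in the manner of [21, 12]. The labels multiply the number of facts by $O(\log^2B)$, whereas Theorem 4.1 gives $\Omega(B)$ operations per grid vertex. This is why we needed a bound linear in the width: a logarithmic one would be lost in the encoding.

The height of the tower is optimal up to one. In the usual translation of a fixed FO query to a deterministic automaton, the quantifier-free part needs $(k+1)^{O(1)}$ states, and each quantifier block costs one exponential. Propagating the distribution on states takes quadratically many operations per node. Hence $\mathrm{rate}_{\mathrm{ar}}(q_h,k)\le\mathrm{tow}_{h+1}((k+1)^{O(1)})$ for fixed $h$.

The same labels apply to provenance circuits.

**Theorem 5.2.** *For every $h\ge1$, there is a monotone GSO query $q'_h$ of size polynomial in $h$, over a signature with $O(h)$ relations, such that $\mathrm{rate}_{\mathrm{mon}}(q'_h,1)\ge\mathrm{tow}_h(1)$. This holds already on labeled paths.*

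Here the instance lists the family $\mathcal M$ once, followed by $r$ blocks, and the query compares labels to compute $\mathrm{Poly}^r$. The list is large, but it does not affect the rate.

## 6 Applications

We give three consequences for probability evaluation, all in the model of Definition 4.1.

**Growing treewidth.** On instances of size $n$ and treewidth $o(\log n)$, message passing evaluates $H_0$ with $n^{1+o(1)}$ operations. Superpolynomial hardness is thus impossible there. Linearity nevertheless fails for every unbounded growth rate.

**Corollary 6.1.** *For every function $w$ tending to infinity, probability evaluation for $H_0$ is not ra-linear on the planar instances $I$ of treewidth at most $w(|I|)$.*

**Conjunctive queries.** A conjunctive query is *self-join-free* if no relation occurs twice. It is *hierarchical* if, for any two variables, the sets of atoms containing them are nested or disjoint. The dichotomy of Dalvi and Suciu [11] also decides whether the cost per fact depends on the treewidth.

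**Corollary 6.2.** *Let $q$ be a fixed self-join-free conjunctive query. If $q$ is hierarchical, then $\mathrm{rate}_{\mathrm{ar}}(q,k)=O(1)$. Otherwise, $\mathrm{rate}_{\mathrm{ar}}(q,k)=\Omega(k)$.*

**Probabilistic XML.** Query evaluation is shown in [2] to be ra-linear on documents with local choices ($\mathsf{PrXML}^{\mathsf{mux,ind}}$), and on documents annotated by formulae ($\mathsf{PrXML}^{\mathsf{fie}}$) whose event scopes have bounded size. Neither constant can be made absolute.

**Corollary 6.3.** *Some FO queries of size $O(h)$ need $\Omega(\mathrm{tow}_h(1))$ operations per node on arbitrarily large $\mathsf{PrXML}^{\mathsf{mux,ind}}$ documents. The query "the root has a child" needs $\Omega(k)$ operations per node on arbitrarily large $\mathsf{PrXML}^{\mathsf{fie}}$ documents with scopes of size at most $k$.*

## 7 Related Work

**Bounded treewidth.** Frick and Grohe [12] gave conditional non-elementary lower bounds for query evaluation, and finer bounds appear in [16]. These leave room for truly linear algorithms, as [14] shows. The latter paper also recalls a separation of linear from truly linear parameterized time, obtained by Bumpus et al. through diagonalization. Our results give such a separation for a natural problem, in the algebraic model.

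**Probabilistic databases.** Probability evaluation is #P-hard, under randomized reductions, on constructible graph families of unbounded treewidth [3, 4]. Mengel and Vinall-Smeeth [18] prove exponential d-DNNF lower bounds for $H_0$, and refer to a recent proof that $\mathrm{VP}\ne\mathrm{VNP}$, which we do not use. Superpolynomial bounds are far stronger than ours when the treewidth is large, but they are compatible with a cost $O(|I|)+f(q,k)$.

**Provenance.** Superlinear bounds for provenance *formulae* on treelike instances are shown in [3]. For automata, the optimality of the product of automaton size and input length is the subject of the NFA acceptance hypothesis [8]. Theorem 3.1 is an unconditional analogue for monotone circuits. Galbiati and Fischer [13] proved a direct-sum theorem for monotone circuits with separate outputs, whereas a provenance circuit has only one.

**Techniques.** The analysis of a single copy of $\mathrm{Poly}$, and the sparsification in Lemma A.1, follow [20, 5, 1]. Our addition is the process that handles any number of copies. Lemma 4.1 adapts [22, 7] to threshold tests, in the spirit of bounds for multiples of polynomials [6]. The simulation on grids draws on the universality of Ising models with complex weights [24], on planar crossovers [17], and on linear-area layouts [15].

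## 8 Conclusion

We have shown that the linear bounds of [2] for monotone provenance circuits, and for exact probabilities in the algebraic model, need a non-elementary multiplicative constant. One exponential remains between our bounds for probabilities: the rate of $H_0$ lies between $\Omega(k)$ and $2^{O(k)}$. We also leave open the rate of Boolean provenance circuits with negation.

## References

1. N. Alon, R. Boppana. The monotone circuit complexity of Boolean functions. *Combinatorica* 7, 1987.
2. A. Amarilli, P. Bourhis, P. Senellart. Provenance circuits for trees and treelike instances. *ICALP*, 2015. Extended version: arXiv:1511.08723.
3. A. Amarilli, P. Bourhis, P. Senellart. Tractable lineages on treelike instances: limits and extensions. *PODS*, 2016.
4. A. Amarilli, M. Monet. Weighted counting of matchings in unbounded-treewidth graph families. *MFCS*, 2022.
5. A. Andreev. On a method for obtaining lower bounds for the complexity of individual monotone functions. *Soviet Math. Dokl.* 31, 1985.
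6. W. Baur, K. Halupczok. On lower bounds for the complexity of polynomials and their multiples. *Comput. Complexity* 8, 1999.
7. W. Baur, V. Strassen. The complexity of partial derivatives. *Theor. Comput. Sci.* 22, 1983.
8. K. Bringmann, A. Grønlund, M. Künnemann, K. G. Larsen. The NFA acceptance hypothesis: non-combinatorial and dynamic lower bounds. *ITCS*, 2024.
9. P. Bürgisser, M. Clausen, M. A. Shokrollahi. *Algebraic Complexity Theory*. Springer, 1997.
10. B. Courcelle. The monadic second-order logic of graphs I. *Inf. Comput.* 85, 1990.
11. N. Dalvi, D. Suciu. Efficient query evaluation on probabilistic databases. *VLDB J.* 16, 2007.
12. M. Frick, M. Grohe. The complexity of first-order and monadic second-order logic revisited. *Ann. Pure Appl. Logic* 130, 2004.
13. G. Galbiati, M. J. Fischer. On the complexity of 2-output Boolean networks. *Theor. Comput. Sci.* 16, 1981.
14. T. Korhonen, D. Lokshtanov, S. Saurabh. Courcelle's theorem in truly linear FPT. arXiv:2607.11230, 2026.
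15. C. Leiserson. Area-efficient graph layouts (for VLSI). *FOCS*, 1980.
16. D. Lokshtanov, F. Panolan, S. Saurabh, J. Xue, M. Zehavi. Fine-grained bounds for Courcelle's theorem. arXiv:2607.02033, 2026.
17. W. McColl. Planar crossovers. *IEEE Trans. Comput.* 30, 1981.
18. S. Mengel, H. Vinall-Smeeth. New compilation lower bounds for lineages. arXiv:2612.18629, 2026.
19. D. Olteanu, J. Huang. Using OBDDs for efficient query evaluation on probabilistic databases. *SUM*, 2008.
20. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Soviet Math. Dokl.* 31, 1985.
21. L. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
22. V. Strassen. Die Berechnungskomplexität von elementarsymmetrischen Funktionen und von Interpolationskoeffizienten. *Numer. Math.* 20, 1973.
23. D. Uhlig. On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Math. Notes* 15, 1974.
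24. M. Van den Nest, W. Dür, H. Briegel. Completeness of the classical 2D Ising model and universal quantum computation. *Phys. Rev. Lett.* 100, 2008.

## A Proofs for Section 3 (Monotone Circuits for Tree Automata)

Fix $\ell\ge2$. All DNFs are monotone, and their terms are subsets of $X$. The *width* of a DNF is its largest term size. A DNF with an empty term is identified with the constant 1.

By interpolation, $j$ given points all lie in a uniformly random $m\in\mathcal M$ with probability at most $p^{-\min(j,\ell)}$. For a uniformly random subset $Y\subseteq X$, we have $\Pr[\mathrm{Poly}(Y)=1]\le p^\ell2^{-p}$. Put
$$\rho=\lceil\log^2p\rceil,\qquad K=(2\ell\rho)^{2\ell},\qquad\eta=K\exp(-\rho/4^\ell).$$
Then $K$ is polylogarithmic in $p$, and $\eta$ tends to zero faster than any power of $1/p$.

**Lemma A.1.** *For every DNF $D$ of width at most $2\ell$, there is a DNF $D^*\ge D$ with at most $K$ terms such that $\Pr[D^*(Y)\ne D(Y)]\le\eta$. If $D$ is constant, then $D^*=D$.*

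*Proof.* We show by induction on $j\le2\ell$ that, for width at most $j$, we can achieve $(2\ell\rho)^j$ terms and error $(2\ell\rho)^j\exp(-\rho/4^\ell)$. If $D$ is constant, keep it. If $D$ has $\rho$ pairwise disjoint terms, take $D^*=1$, with error at most $(1-4^{-\ell})^\rho$.

Otherwise, the union $H$ of a maximal family of disjoint terms has at most $2\ell\rho$ variables and meets every term. So $D=\bigvee_{x\in H}(x\wedge D_x)$, where each $D_x$ has width at most $j-1$. Take $D^*=\bigvee_{x\in H}(x\wedge D_x^*)$. ∎

We fix one such $D^*$ for each $D$.

### A.1 Proof of Proposition 3.1

Suppose that a monotone circuit with $s<rp^{\ell-1}$ gates computes $\mathrm{Poly}^r$. We may assume that it has no constants.

**The process.** Given $a=(m_1,\dots,m_r)\in\mathcal M^r$, we visit the gates in a fixed topological order. All blocks are initially *live*, and some are *killed* along the way. Each gate $g$ is either *discarded*, or receives a DNF $g_i$ of width less than $\ell$ for every live block $i$. In the latter case, $g_i\ne1$ holds for fewer than $\ell$ live blocks.

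An input $x$ of block $j$ receives $g_j=x$, and $g_i=1$ for $i\ne j$. Now let $g=u\circ v$ with $\circ\in\{\wedge,\vee\}$. If one operand is discarded, then an AND-gate is discarded, and an OR-gate inherits the status and the DNFs of the other operand.

Otherwise, fewer than $2\ell$ live blocks have $u_i\circ v_i\ne1$. Put $h_i=(u_i\circ v_i)^*$, and let $W$ be the set of live blocks with $h_i\ne1$, so that $|W|<2\ell$. There are two cases.

- **(a) $|W|\ge\ell$.** If $h_i(m_i)=1$ for all $i\in W$, kill all blocks of $W$ and put $g_i=1$ for the others. If not, discard $g$.
- **(b) $|W|<\ell$.** Obtain $g_i$ from $h_i$ by deleting the terms of size at least $\ell$. Kill each block $i$ for which $m_i$ contains a deleted term.

**Invariants.** First, if $g(a)=1$, then $g$ is not discarded, and $g_i(m_i)=1$ for every live $i$. This follows by induction. A discarded operand is false on $a$, which settles that case. Otherwise $g(a)=1$ implies $h_i(m_i)=1$ for every live $i$. Then (a) does not discard $g$, and in (b) every surviving block satisfies a term that was kept.

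Second, let $i$ be a block that is never killed. Write $g^i$ for the function of block $i$ computed at $g$ when all other variables are 1. Let $E_i$ be the set of $y\subseteq X$ on which some replacement of $u_i\circ v_i$ by $h_i$ changes the value. Then
$$g_i(y)\le g^i(y)\quad\text{for all }y\notin E_i\text{ and all non-discarded }g.$$
This holds for inputs, and when an OR-gate inherits from an operand. In cases (a) and (b), we have $g_i(y)\le h_i(y)=u_i(y)\circ v_i(y)\le g^i(y)$.

**Most blocks survive.** Call a gate *lethal* if it kills some block, and let $z=\lceil r/(4\ell)\rceil$. Choose $a$ uniformly. If there are at least $z$ lethal gates, *record* the first $z$ of them, and for each one the positions in $W$ of the blocks that it kills. There are at most $\binom sz4^{\ell z}$ records.

A record determines the process up to its last gate, without further knowledge of $a$. Indeed, an unrecorded gate is discarded in case (a), and kills nothing in case (b). For a fixed record, each recorded gate therefore imposes a fixed condition on the blocks that it kills:

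- In case (a), at least $\ell$ blocks each contain one of at most $K$ given nonempty sets. This has probability at most $(K/p)^\ell$.
- In case (b), a given block contains one of at most $K$ given sets of size at least $\ell$. This has probability at most $Kp^{-\ell}\le(K/p)^\ell$.

Different gates kill disjoint sets of blocks, so these conditions are independent. The probability of having at least $z$ lethal gates is thus at most
$$\binom sz\Big(\frac{4K}p\Big)^{\ell z}\le\Big(\frac{3s}z\cdot\frac{(4K)^\ell}{p^\ell}\Big)^z\le\Big(\frac{12\ell(4K)^\ell}p\Big)^z<1$$
for large $p$. Fix an $a$ with fewer than $z$ lethal gates. Each kills fewer than $2\ell$ blocks, so more than $r/2$ blocks survive.

**The contradiction.** In total, there are at most $2\ell s$ replacements in which $u_i\circ v_i\ne1$. Some surviving block $i$ undergoes at most $4\ell s/r<4\ell p^{\ell-1}$ of them, so $\Pr[Y\in E_i]\le4\ell p^{\ell-1}\eta$.

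The output gate $o$ is true on $a$. By the first invariant, $o_i$ has a term, and this term has size less than $\ell$. Since $o^i=\mathrm{Poly}$, the second invariant gives
$$2^{-\ell}\le\Pr[o_i(Y)=1]\le p^\ell2^{-p}+4\ell p^{\ell-1}\eta.$$
This fails for large $p$. All requirements on $p$ depend only on $\ell$. ∎

### A.2 Proof of Theorem 3.1

Enumerate $X$ as $x_1,\dots,x_{p^2}$. Take a word automaton with states $(m,j)$, for $m\in\mathcal M$ and $0\le j\le p^2$. Identify all states $(m,0)$ and $(m,p^2)$ into one state $*$, which is initial and accepting. The transition from $(m,j-1)$ to $(m,j)$ is available on bit 1, and also on bit 0 if $x_j\notin m$. On words of length $rp^2$, this automaton computes $\mathrm{Poly}^r$.

Turn it into a bNTA $A$ that assigns $*$ to leaves, and applies these transitions to the state of the left child when the right child has state $*$. Then $A$ is monotone and $|A|=\Theta(p^{\ell+2})$. Let $T$ be the left comb with $rp^2$ internal nodes, so that $|T|\le3rp^2$. By Proposition 3.1, its provenance needs $p^{\ell-3}|T|/3$ gates. Choose $\ell$ with $\ell-3>(1-\varepsilon)(\ell+2)$, then any large enough $p$, and then any $r$. ∎

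## B Proofs for Section 4 (Probability Evaluation on Grids)

### B.1 Proof of Lemma 4.1

Write $L(g_1,\dots,g_j)$ for the least number of multiplications and divisions in a straight-line program over $\mathbb C$ for these rational functions, linear operations being free. The degree of an algebraic set is the sum of the degrees of its irreducible components. We use three classical results [9, Chapters 7 and 8].

- *Derivative inequality* [7]: $L(g,\partial_1g,\dots,\partial_ng)\le3L(g)$.
- *Degree bound* [22]: the Zariski closure of the graph of $(g_1,\dots,g_j)$ has degree at most $2^{L(g_1,\dots,g_j)}$.
- *Bézout inequality*: $\deg(V\cap V')\le\deg V\cdot\deg V'$.

Let $n=|I|$ and $P=P_{q,I}$. We bound from both sides the degree of the irreducible $n$-dimensional variety
$$V=\{(\pi,P(\pi),\nabla P(\pi)):\pi\in\mathbb C^n\}.$$

**Lower bound.** We claim that $\nabla e_d(x)\ne0$ whenever $x$ has $u\ge d-1$ nonzero coordinates. If $u=d-1$, the derivative with respect to a zero coordinate is the product of the nonzero ones.

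If $u\ge d$, drop the zero coordinates, and write $e_j^{(i)}$ for $e_j$ with $x_i$ omitted. We have
$$\sum_ie_j^{(i)}=(u-j)e_j,\qquad e_j=e_j^{(i)}+x_ie_{j-1}^{(i)}.$$
So, for $1\le j<u$, if all $e_j^{(i)}$ vanish, then all $e_{j-1}^{(i)}$ vanish. A zero gradient would start this descent at $j=d-1$ and contradict $e_0^{(i)}=1$. This proves the claim.

Let $\Lambda$ be the kernel of a $(d-2)\times t$ Vandermonde matrix with distinct nodes. It has dimension $s=t-d+2$, and its nonzero vectors have at least $d-1$ nonzero coordinates. The forms $\partial_ie_d$, of degree $d-1$, thus have no common nonzero root on $\Lambda$. The same holds for $s$ generic linear combinations $\varphi_1,\dots,\varphi_s$ of them, since each lowers the dimension of the common zero set by one. By Bézout's theorem, for generic $\gamma\in\mathbb C^s$, the system $\varphi(x)=\gamma$ has exactly $(d-1)^s$ solutions in $\Lambda$: there are none at infinity, and all are simple.

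Let $\sigma:\mathbb C^t\to\mathbb C^n$ be the specialization. It is affine, and it is injective because every $x_i$ must occur in it. By the chain rule, each $\varphi_j(x)$ is a fixed linear combination of the coordinates of $\nabla P(\sigma(x))$. The conditions $\pi\in\sigma(\Lambda)$ and $\varphi=\gamma$ therefore define an affine subspace that meets $V$ in exactly $(d-1)^s$ points. Hence
$$\deg V\ge(d-1)^{t/2}.$$

**Upper bound.** Take a tree of depth $\tau=\mathrm{ar}(q,I)$, and remove the nodes that no input reaches. Every value in the tree is then a rational function of $(\pi,\theta)$, which we write in lowest terms. Let $Z=\theta-P(\pi)$, an irreducible polynomial of degree at most $n$.

We claim that $Z$ divides the numerator or the denominator of some nonzero value. If not, choose a rational $\pi\in(0,1)^n$ such that none of these numerators and denominators vanishes at $(\pi,P(\pi))$. As $P$ is not constant, $0<P(\pi)<1$. For small rational $\delta>0$, the inputs $(\pi,P(\pi)+\delta)$ and $(\pi,P(\pi)-\delta)$ then follow the same path, although their answers differ.

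We thus have a value $g=Z^ju$ with $L(g)\le\tau$, where $j$ is a nonzero integer, and the numerator and denominator of $u$ are prime to $Z$. For each fact $F$, put
$$\psi_F=-\frac{\partial_Fg}{\partial_\theta g}=\frac{ju\,\partial_FP-Z\,\partial_Fu}{ju+Z\,\partial_\theta u}.$$
On a dense open subset of the hypersurface $Z=0$, this function is defined and equals $\partial_FP$. By the derivative inequality, $L((\psi_F)_{F\in I})\le3\tau+n$.

The closure $\Gamma$ of the graph of $\psi$ is irreducible of dimension $n+1$. It contains $V$ and is not contained in $\{Z=0\}$. So $V$ is a component of $\Gamma\cap\{Z=0\}$, and
$$\deg V\le n\,2^{3\tau+n}.$$
Comparing the two bounds gives $3\tau\ge\frac t2\log(d-1)-n-\log n$, which implies the lemma. ∎

### B.2 Simulating circuits on grids

The *value* of a graph $G$ with edge weights $w_{uv}$ is
$$\sum_{y\in\{0,1\}^{V(G)}}\ \prod_{uv\in E(G):\ y_u=y_v=1}w_{uv}.$$
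We say that $G$ *expresses* a polynomial if its value is a nonzero constant multiple of that polynomial, for some weights that are complex constants or affine functions of one variable.

In $I_{k,m}$, substitute $1/2$ for each unary fact and $1-w_{uv}$ for $S(u,v)$. Then $1-P_{H_0,I_{k,m}}$ becomes $2^{-km}$ times the value of the grid. So if the $k\times m$ grid expresses $e_d$, then $P_{H_0,I_{k,m}}$ specializes to $e_d$.

**Lemma B.1.** *If a minor $G$ of the $a\times b$ grid expresses a polynomial, then so does every grid with at least $3a$ rows and $3b$ columns.*

*Proof.* The larger grid contains the smaller one with every edge replaced by a path of three edges. Let $M(w)=\left(\begin{smallmatrix}1&1\\1&w\end{smallmatrix}\right)$. After summing over its inner vertices, a path with weights $(w_1,w_2,w_3)$ contributes the entry of $M(w_1)M(w_2)M(w_3)$ indexed by the bits of its endpoints. For a root $\zeta$ of $\zeta^2+\zeta+2$, direct calculation gives
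$$M(-1)^2=2\,\mathrm{Id},\qquad M(\zeta)^3=(\zeta+3)\,\mathrm{Id}.$$

Each vertex of $G$ is represented by a connected branch set. Give the edges inside branch sets the weights $(\zeta,\zeta,\zeta)$, which forces their endpoints to carry equal bits. Represent each edge of $G$ of weight $w$ by one path with weights $(w,-1,-1)$. Give all other edges weight 1. The resulting value is a nonzero constant multiple of that of $G$. ∎

A *placement* of a Boolean circuit in a grid maps gates to vertices, and wires to paths between the corresponding vertices. It has *congestion* $\kappa$ if each vertex hosts at most $\kappa$ gates and lies on at most $\kappa$ paths.

**Lemma B.2.** *For every $\kappa$, there is a $D$ with the following property. If a circuit $C$ with $t$ inputs has a placement of congestion $\kappa$ in the $a\times b$ grid, then a minor of the $Da\times Db$ grid expresses $\sum_{y:\,C(y)=1}\prod_{i=1}^tx_i^{y_i}$.*

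*Proof.* We first implement constraints, with the convention $0^0=1$. A new pendant vertex, attached to $v$ with weight $2\lambda-1$, contributes the factor $2\lambda^{y_v}$. Now take a new vertex that carries such a pendant and is joined with weight $w$ to $v_1,\dots,v_j$. It contributes
$$2\big(1+\lambda\,w^{y_{v_1}+\dots+y_{v_j}}\big).$$
Up to a nonzero constant, this is the indicator of even parity for $(w,\lambda)=(-1,1)$, of odd parity for $(-1,-1)$, and of disjunction for $(0,-1)$.

These constraints define every Boolean relation, with uniquely determined auxiliary variables: write a CNF, and use odd parity for negation. The definition can also be drawn without crossings in a square, with chosen variables at chosen boundary points. To see this, start from any drawing, and replace edges by chains of copies linked by equalities. Each crossing then involves two equalities $u=u'$ and $v=v'$. Replace them by a new variable $z$ and the constraints
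$$u\oplus v\oplus z=0,\qquad v\oplus u'\oplus z=0,\qquad u\oplus v'\oplus z=0.$$
These enforce the same equalities and determine $z$. They can be drawn without crossings, with $z$ in the center and $u,v,u',v'$ around it.

Now replace each vertex of the $a\times b$ grid by a square tile with $\kappa$ evenly spaced ports on each side. Every wire that uses a grid edge gets its own pair of facing ports. A tile has one variable for each used port and each hosted gate. Its relation states that wires carry their values through the tile, that the hosted gates are computed correctly, and that the output gate, if hosted there, is true. Draw this relation as above, and attach a pendant with $\lambda=x_i$ to the variable of the $i$-th input.

Ignoring weights, only finitely many drawings are needed for a given $\kappa$. By thickening vertices and following edges on a fine mesh, each is a minor of one common $D\times D$ grid, with the branch set of each port containing the boundary vertex at that port. Put these grids side by side, and contract the edges between facing used ports. The assignments that satisfy all constraints correspond bijectively to the inputs $y$ accepted by $C$. Each contributes the same nonzero constant times $\prod_ix_i^{y_i}$. ∎

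### B.3 Counting in constant area per input

**Lemma B.3.** *Let $a\ge4$ be a power of two, let $r\ge1$, and let $d\le2^a$. Some circuit that tests whether exactly $d$ of its $ra^2$ inputs are true has a placement in the $a\times ra$ grid whose congestion is bounded by an absolute constant.*

*Proof.* Number rows and columns from 0, and put one input at each vertex. All gates below have bounded fan-in and fan-out.

For $1\le j\le\log a$, each aligned $2^j\times2^j$ square gets an *adder of level $j$*. It sums in binary the counts of the four quarters of the square, using $O(j)$ gates. Spread these gates evenly over the diagonal points of the square whose coordinates have 2-adic valuation exactly $\lfloor j/2\rfloor$. There are $2^{\lceil j/2\rceil-1}\ge j/2$ such points, so each receives $O(1)$ gates.

Each of the $r$ squares of side $a$ also gets an *accumulator*. It adds the count of the square to the result of the previous accumulator, and caps the sum at $d+1$. The last accumulator compares its result with $d$. Each uses $O(a)$ gates, which we spread evenly over the diagonal of its square.

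Route every wire along the row of its source, and then along the column of its target. Wires incident to inputs have length $O(1)$, those incident to an adder of level $j$ have length $O(2^j)$, and those incident to an accumulator have length $O(a)$.

Fix a vertex $v$. A wire through $v$ has its source in the row of $v$, or its target in the column of $v$. By the choice of valuations, a row contains adder gates of at most two levels. For each such level $j$, only $O(1)$ squares lie within distance $O(2^j)$ of $v$, and each has $O(1)$ gates of that level in the row. Likewise, only $O(1)$ inputs and accumulator gates of the row are close enough to $v$. The same argument applies to the column. So $v$ hosts $O(1)$ gates and lies on $O(1)$ wires. ∎

### B.4 Proof of Theorem 4.1

Let $D$ be given by Lemma B.2 for the congestion of Lemma B.3. For $k_0\le k\le m$, let $a$ be the largest power of two with $3Da\le k$, and put
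$$r=\lfloor m/(3Da)\rfloor,\qquad t=ra^2,\qquad d=\min(2^a,t/2).$$
For $k_0$ large, we have $a\ge4$, $t=\Theta(n)$, and $\log(d-1)=\Theta(\min(k,\log n))$, with absolute constants.

By Lemmas B.1–B.3, the $k\times m$ grid expresses $e_d(x_1,\dots,x_t)$. Lemma 4.1 then gives
$$\mathrm{ar}(H_0,I_{k,m})\ge c'n\min(k,\log n)-n$$
for an absolute $c'>0$. For $k_0$ large, this is at least half of its first term. To obtain the rate, fix $k$ and let $m$ grow. ∎

## C Proofs for Section 5 (Expressive Queries)

### C.1 Nested labels

Let $c_0\ge5$ be a large absolute constant. Fix $k\ge1$, take $k-1$ elements called *hubs*, and put $B_h=\mathrm{tow}_h(c_0k)$. We define $B_h$ *labels of level $h$*, each a rooted tree with possible extra edges to the hubs.

A label of level 0 is a single node. It carries one of $c_0$ unary colors, and either an $A$-edge to one hub or the unary mark $\mathsf{None}$. A label of level $h+1$ is a root with one $E$-child for each label of level $h$, this child being the root of a fresh copy of that label. An arbitrary subset of the children carries the mark $\mathsf{Mark}$.

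On roots of labels of level $h$, equality of labels is defined by the following formulae, where $\mathrm{samecolor}$ is quantifier-free:
$$\mathrm{eq}_0(x,y)=\mathrm{samecolor}(x,y)\wedge\big[(\mathsf{None}(x)\wedge\mathsf{None}(y))\vee\exists z\,(A(x,z)\wedge A(y,z))\big],$$
$$\mathrm{eq}_{h+1}(x,y)=\forall x'y'\ \big[E(x,x')\wedge E(y,y')\wedge\mathrm{eq}_h(x',y')\to(\mathsf{Mark}(x')\leftrightarrow\mathsf{Mark}(y'))\big].$$
For $h\ge1$, the formula $\mathrm{eq}_h$ has size $O(h)$. It has a prenex form with $h$ blocks, the first being universal.

Let $s_h$ be the largest number of facts in a label of level $h$. We have $s_0=2$ and $s_{h+1}\le B_h(s_h+2)$. Since $x^2+2\le2^x$ for $x\ge5$, induction gives $s_h\le B_{h-1}^2=\log^2B_h$ for $h\ge1$. Moreover, $B_{h-1}\ge2\,\mathrm{tow}_{h-1}(k)$, so $\sqrt{B_h}\ge\mathrm{tow}_h(k)$.

Write $B=B_h$. For both theorems, we prove a rate $\Omega(B/\log^2B)$, with a constant independent of $h$, $k$, and $c_0$. As $B\ge2^{c_0}$, this exceeds $\sqrt B$ once $c_0$ is large enough.

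### C.2 Proof of Theorem 5.1

We encode the $B\times m$ grid, for $m\ge2^B$. Take elements $b_1,\dots,b_m$ for the columns, with facts $\mathsf{Next}(b_j,b_{j+1})$. For the vertex $v$ in row $i$ and column $j$, add:

- the fact $\mathsf{Col}(v,b_j)$;
- a $\mathsf{Row}$-edge from $v$ to a fresh copy of the $i$-th label;
- if $i<B$, a $\mathsf{Row}^+$-edge from $v$ to a fresh copy of the $(i+1)$-th label.

Call all facts so far *structural*. Then add $\mathsf{On}(v)$ to represent the unary fact of $v$ in $I_{B,m}$. Add $\mathsf{Right}(v)$ and $\mathsf{Down}(v)$ to represent its edges to the next column and the next row, when they exist.

The instance has $O(Bm\log^2B)$ facts. Deleting the $k-1$ hubs leaves a tree, so its treewidth is at most $k$. Let $q_h$ be
$$\begin{aligned}\exists u\,v\,b\,b'\,x\,y\quad&\mathsf{On}(u)\wedge\mathsf{On}(v)\wedge\mathsf{Col}(u,b)\wedge\mathsf{Col}(v,b')\wedge\mathsf{Row}(v,y)\wedge\mathrm{eq}_h(x,y)\\&\wedge\big[(\mathsf{Right}(u)\wedge\mathsf{Next}(b,b')\wedge\mathsf{Row}(u,x))\vee(\mathsf{Down}(u)\wedge b=b'\wedge\mathsf{Row}^+(u,x))\big].\end{aligned}$$
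It has size $O(h)$ and $h+1$ quantifier blocks.

When all structural facts are present, $q_h$ states that some grid edge is present together with both of its endpoints. Fixing their probabilities to 1 therefore turns a computation tree for $q_h$ into one for $H_0$ on $I_{B,m}$. By Theorem 4.1, its depth is at least $cB^2m$. We divide by the number of facts and let $m$ grow. ∎

### C.3 Proof of Theorem 5.2

Take $k=1$, so that there are no hubs, and take $\ell=5$. Choose a prime $p$ with $\sqrt B/2\le p\le\sqrt B$, and name the points of $X$ by distinct labels of level $h$.

Build a tree, with edge relation $E$, whose root has two kinds of children. For each $m\in\mathcal M$, there is a node marked $\mathsf{Table}$, whose children are the labels of the points of $m$. There are also $r$ nodes marked $\mathsf{Block}$, each having the labels of all points of $X$ as children. These last children carry facts $\mathsf{On}$, which stand for the variables. As a function of them, the sentence
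$$\forall b\,\Big[\mathsf{Block}(b)\to\exists m\,\big(\mathsf{Table}(m)\wedge\forall uv\,(E(m,u)\wedge E(b,v)\wedge\mathrm{eq}_h(u,v)\to\mathsf{On}(v))\big)\Big]$$
computes $\mathrm{Poly}^r$.

It remains to make the query monotone in *all* facts. List the nodes in preorder, and give each a letter that records its depth and its unary facts other than $\mathsf{On}$. There are $O(h)$ letters. The parent of a position is the last earlier position whose depth is smaller by one. So the sentence translates to an FO sentence $\psi$ on ordered words, of size polynomial in $h$.

Represent the word as a path of $\mathsf{Succ}$-facts, with unary facts for the letters, for $\mathsf{On}$, and for the two endpoints $\mathsf{Start}$ and $\mathsf{End}$. Let $q'_h$ state that we can choose:

- a simple $\mathsf{Succ}$-path from a $\mathsf{Start}$-element to an $\mathsf{End}$-element,
- for each element of the path, one letter that holds of it, and
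- a subset of the $\mathsf{On}$-elements of the path,

such that the resulting word satisfies $\psi$. This is a GSO query of size polynomial in $h$. It is monotone, because the same choices remain available when facts are added.

On our instance, when all facts other than $\mathsf{On}$-facts are present, the path and the letters are forced. As $\mathrm{Poly}^r$ is monotone, the provenance then restricts to $\mathrm{Poly}^r$. It needs $rp^4$ gates by Proposition 3.1. The instance has $O(rp^2\log^2B)$ facts, plus a number independent of $r$. Letting $r$ grow gives a rate $\Omega(p^2/\log^2B)=\Omega(B/\log^2B)$. ∎

## D Proofs for Section 6 (Applications)

*Proof of Corollary 6.1.* For each $k\ge k_0$, the class contains $I_{k,m}$ for all large $m$. By Theorem 4.1, the ratio $\mathrm{ar}(H_0,I)/|I|$ is therefore unbounded on the class. ∎

*Proof of Corollary 6.2.* The provenance of a hierarchical self-join-free query is a read-once formula on every instance [19]. Its probability takes $O(|I|)$ operations.

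Otherwise, there are variables $x,y$ and three atoms that contain, respectively, $x$ but not $y$, both, and $y$ but not $x$. For each fact $S(u,v)$ of $I_{k-1,m}$, instantiate all atoms of $q$ by mapping $x$ to $u$, $y$ to $v$, and every other variable to one fixed new element. The union of these facts has treewidth at most $k$ and size $O(km)$. As $q$ is self-join-free, its matches correspond exactly to the grid edges. Give probability 1 to all facts outside the relations of the three chosen atoms. The probability polynomial becomes that of $H_0$ on $I_{k-1,m}$, and Theorem 4.1 applies. ∎

*Proof of Corollary 6.3.* For $k=1$, the instance of Appendix C.2 is a tree, which we root at $b_1$. Label each element by its structural unary facts and by the relation that links it to its parent. Represent each non-structural fact by a labeled leaf, attached to its element through an $\mathsf{ind}$ node. The document has linear size, and $q_h$ translates atom by atom. This gives the first claim.

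For the second, take one event $\xi_F$ for each fact $F$ of $I_{k,m}$. Below the root, put one $\mathsf{fie}$ node, with a leaf for each fact $S(u,v)$, annotated by $\xi_{R(u)}\wedge\xi_{S(u,v)}\wedge\xi_{U(v)}$. Order the leaves by the leftmost column that their edge meets. In the left-child-right-sibling encoding, the leaves form a path, and each lies in the scope of at most $2k+1$ events. The root has a child exactly when $H_0$ holds. We conclude by Theorem 4.1, rescaling $k$. ∎
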